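# On the Possible Forms of Braess's Paradox: A Converse to the Beckmann–McGuire–Winsten Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study selfish routing in directed networks whose edges slow down as they become congested. The latency of traffic at Nash equilibrium depends on the traffic rates and on which subnetwork is open, and Braess's Paradox shows that this dependence can be perverse. Earlier work bounds how severe the paradox can be. We ask for everything that can happen: which families of functions are the equilibrium latencies of a network and finitely many of its subnetworks?

We answer this question for any number of commodities, allowing networks of any size and an arbitrarily small error on any compact set of positive rates. With general (continuous, non-decreasing) latency functions, the family must consist of gradients of convex potentials, the potentials must decrease as edges are added, and each must satisfy a cost-sharing condition. We prove that these three conditions are also sufficient. For one commodity and latency functions of the form $ax^p+b$, exactly one more condition is needed. Our main tool is that acyclic networks approximate every nonatomic congestion game in the same sense, with the same number of commodities and the same latency functions up to scaling.

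For one commodity and general latency functions, we further show that every possible form of Braess's Paradox is NP-hard to detect. As a consequence, we determine the exact approximability of network design for selfish users when the traffic rate is drawn from any fixed distribution with bounded support.

# 1 Introduction

### Selfish Routing

In the standard model of selfish routing, infinitesimal users travel from sources to sinks, and the latency of an edge grows with the flow on it. At Nash equilibrium every user is on a quickest path. All users with the same source and sink, called a *commodity*, then experience the same latency. We write $L(G,r)$ for the vector of these latencies when the network is $G$ and the vector of traffic rates is $r$.

Beckmann, McGuire, and Winsten [3] showed that equilibria are the minimizers of a convex potential function. Much of the later theory concerns how $L(G,r)$ responds to changes in $G$ and $r$.

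### Braess's Paradox

The response can be surprising. Consider the usual version of Braess's example [5]. The edges $(s,v)$ and $(w,t)$ have latency $x$, the edges $(s,w)$ and $(v,t)$ have latency $1$, and $(v,w)$ has latency $0$. Call this network $G$, and let $H$ omit $(v,w)$. Then

$$L(H,r)=1+\frac r2,\qquad L(G,r)=\begin{cases}2r & r\le 1,\\ 2 & 1\le r\le 2,\\ 1+r/2 & r\ge 2.\end{cases}$$

The smaller network is better for $2/3<r<2$ and worse for $r<2/3$. The two regions between the curves both have area $1/3$.

Roughgarden [23] proved that, at a single rate, removing edges from an $n$-vertex single-commodity network can improve the latency by a factor of $\lfloor n/2\rfloor$ and no more. He also proved that, unless $P=NP$, no polynomial-time algorithm for choosing a subnetwork has a better guarantee than the *trivial algorithm*, which keeps every edge. With two commodities the improvement can be exponential in $n$ [18].

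### The Realization Problem

Many other facts about $L$ have been found one at a time. The latency of a commodity is non-decreasing in its own rate [15], but it can fall when the rate of another commodity rises [11]. With one commodity and polynomial latency functions of degree $p$, the ratio $L(G,r)/r^p$ is non-increasing [10]. In several settings Braess's Paradox is confined to a window of rates [19, 20].

Cominetti, Dose, and Scarsini [6, 7] study monotonicity and smoothness in $r$. The work closest to ours is that of Verbree and Cherukuri [26]. For one commodity and linear latency functions, they compare networks over ranges of rates and show that paths causing the paradox at one rate must be beneficial at a lower one.

Each of these results is a necessary condition or an example. None says whether further conditions remain to be discovered. We therefore study the *realization problem*: given one target function of $r$ for each of several subnetworks, and the inclusions among those subnetworks, is there a network that behaves this way? To our knowledge no characterization was known, even for one commodity and one subnetwork.

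### Our Results: Braess's Paradox

Call a family of functions *realizable* if directed networks match it to any desired accuracy on any compact set of positive rates. We prove the following.

- **General latency functions (Theorem 5.1).** For any number of commodities, a family is realizable if and only if its members are gradients of non-negative potentials that are convex, decrease under inclusion, and satisfy a cost-sharing condition. In particular, two continuous non-decreasing curves $\lambda,\lambda^*\ge0$ are realizable by a single-commodity network and a subnetwork, respectively, if and only if
$$\int_0^r\lambda\;\le\;\int_0^r\lambda^*\qquad\text{for all } r>0. \tag{1}$$

- **Latency functions $ax^p+b$ (Theorem 4.1).** For one commodity, the only further condition is that the average of each curve over $(0,r]$ is a concave function of $r^p$.

- **Networks are universal (Theorem 3.1).** For every class of latency functions closed under scaling, the behavior of every nonatomic congestion game and its restrictions is realizable by acyclic networks. The number of commodities is unchanged.

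It is easy to represent a game by a network if users can be confined to a prescribed list of paths (see [6]). In our construction they may take any path. The networks are large, and we do not try to optimize their size.

Roughgarden [23, Open Question 4] asked for a generic treatment of his results, parameterized by the class of latency functions as in [22]. Corollary 3.3 gives one for questions of severity. It reduces every comparison of finitely many equilibrium latencies to a linear system that involves no graph.

Our models for this kind of theorem come from economics. They are the characterizations of excess demand functions [9], of consumer data [1], and of market and flow games [25, 17].

### Our Results: Network Design

For one commodity and general latency functions, we show that every pair of curves satisfying (1) yields a hardness result (Theorem 6.2). It is NP-hard to tell whether a network with curve close to $\lambda$ has a subnetwork with curve close to $\lambda^*$, or is free of the paradox at every rate.

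Now suppose the designer knows only a distribution of the rate, with bounded support, and minimizes expected latency. The trivial algorithm then has approximation ratio exactly $\kappa$, the largest ratio between the tail function of the distribution and its convex envelope. No better ratio is achievable unless $P=NP$ (Theorem 6.3).

For example, if the rate is uniform on $[(1-\theta)R,R]$, then $\kappa=1/\theta$, however large the network. Friedman [14] earlier observed that the worst cases for the price of anarchy are sensitive to the rate.

### Organization

Section 2 gives the model and the necessary conditions. Section 3 shows that networks approximate congestion games. Sections 4 and 5 solve the realization problem for linear (and more generally $ax^p+b$) and for general latency functions. Section 6 treats network design, and Section 7 lists open questions.

# 2 Preliminaries

## 2.1 The Model

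A *network* is a directed graph, possibly with parallel edges, with $k$ source-sink pairs $(s_c,t_c)$ and a latency function $\ell_e$ on each edge. Latency functions are always non-negative, continuous, and non-decreasing on $[0,\infty)$. Rate vectors $r$ range over $\Omega=(0,\infty)^k$. We write $|r|=\sum_c r_c$, and compare vectors coordinatewise.

We also use nonatomic congestion games in the form of [24]. A *game* has a finite set $E$ of resources with latency functions and, for each commodity $c$, a finite non-empty set $A_c$ of *strategies*. A strategy is a vector $a\in\mathbb R_+^E$, regarded as belonging to one commodity.

A *flow* at rate $r$ gives each strategy an amount $f_a\ge0$, with $\sum_{a\in A_c}f_a=r_c$. Its *load vector* is $x=\sum_a f_a\,a$, and the latency of strategy $a$ is $\sum_e a_e\ell_e(x_e)$. A network is the game whose strategies are the incidence vectors of the simple $s_c$-$t_c$ paths.

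A *class* is a non-empty set $\mathcal L$ of latency functions that contains $\alpha\ell(\beta x)$ whenever $\ell\in\mathcal L$, $\alpha\ge0$, and $\beta>0$. Every class contains the zero function.

## 2.2 Flows at Nash Equilibrium

A flow is a *Nash flow* if every strategy it uses has minimum latency among the strategies of its commodity. For a game $\Gamma$, let $L(\Gamma,r)\in\mathbb R^k_+$ be the vector of these minima. Put $F_e(x)=\int_0^x\ell_e$ and define the *potential*

$$\Phi(\Gamma,r)=\min\Big\{\sum_eF_e(x_e): x\text{ is the load vector of a flow at rate } r\Big\}.$$

The next proposition is standard [3, 6]. We include its proof to cover our form of the model.

**Proposition 2.1** *Nash flows exist, and $L(\Gamma,r)$ does not depend on the Nash flow chosen. The function $\Phi(\Gamma,\cdot)$ is convex and continuously differentiable on $\Omega$, with gradient $L(\Gamma,\cdot)$.*

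*Proof:* The Nash conditions are the optimality conditions of the convex program defining $\Phi$. So Nash flows exist and are its minimizers. Take one at rate $r$, with loads $x$ and latencies $L$. Every flow at rate $r'$, with loads $x'$, satisfies

$$\sum_eF_e(x'_e)\ \ge\ \Phi(\Gamma,r)+\sum_e\ell_e(x_e)(x_e'-x_e)\ \ge\ \Phi(\Gamma,r)+L\cdot(r'-r).$$

Thus $\Phi$ has a supporting affine function at every point and is convex.

Multiplying the flow of each commodity $c$ by $r'_c/r_c$ gives an upper bound on $\Phi(\Gamma,r')$. This bound is tight at $r'=r$ and is differentiable there with gradient $L$. Hence $\nabla\Phi(\Gamma,r)=L$. A differentiable convex function is continuously differentiable. ■

We will work with potentials and return to latencies through the following fact.

**Proposition 2.2 ([21, Theorems 10.8 and 25.7])** *Let $\Phi,\Phi^1,\Phi^2,\dots$ be differentiable convex functions on $\Omega$. If $\Phi^n\to\Phi$ pointwise on a dense subset of $\Omega$, then $\nabla\Phi^n\to\nabla\Phi$ uniformly on compact subsets of $\Omega$.*

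## 2.3 Formalizing the Realization Problem

Fix a finite partially ordered set $(Q,\preceq)$. A *$Q$-network* is a network together with subgraphs $(H_q)_{q\in Q}$ such that $H_q\subseteq H_{q'}$ whenever $q\preceq q'$. Each $H_q$ must contain a path for every commodity. Braess's Paradox concerns a chain with two elements.

Similarly, a *$Q$-game* is a family of games $\Gamma_q$ with common resources and latency functions, whose strategy sets satisfy $A_{q,c}\subseteq A_{q',c}$ whenever $q\preceq q'$.

**Definition 2.3** A family of functions $\lambda_q:\Omega\to\mathbb R_+^k$, $q\in Q$, is *$\mathcal L$-realizable* if, for every compact $C\subset\Omega$ and every $\epsilon>0$, some $Q$-network with latency functions in $\mathcal L$ satisfies

$$\|L(H_q,r)-\lambda_q(r)\|_\infty\le\epsilon\qquad\text{for all } q\in Q \text{ and } r\in C.$$

We omit $\mathcal L$ when all latency functions are allowed.

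A locally uniform limit of $\mathcal L$-realizable families is again $\mathcal L$-realizable.

## 2.4 Properties of the Potential

**Proposition 2.4** *If $(\lambda_q)$ is $\mathcal L$-realizable, then $\lambda_q=\nabla\Phi_q$ for differentiable functions $\Phi_q:\Omega\to\mathbb R_+$ with the following properties.*

(P1) *Each $\Phi_q$ is convex.*

(P2) *If $q\preceq q'$, then $\Phi_{q'}\le\Phi_q$.*

(P3) *For every $q$ and $r$ there is a vector $b\in\mathbb R_+^k$ such that $\Phi_q(r')\le b\cdot r'$ for all $r'\in\Omega$ with $r'\le r$, with equality at $r'=r$.*

*Moreover, each $\Phi_q$ is a pointwise limit of potentials of networks with latency functions in $\mathcal L$.*

*Proof:* First consider the potentials of an actual $Q$-network. Property (P1) is part of Proposition 2.1. Property (P2) holds because adding edges enlarges the feasible region.

For (P3), take a Nash flow at rate $r$ with loads $x_e=\sum_cx_e^c$, where $x^c_e$ is the load due to commodity $c$. Set

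$$b_c=\frac1{r_c}\sum_{e:\,x_e>0}x_e^c\,\frac{F_e(x_e)}{x_e}.$$

Then $b\cdot r$ is the potential at $r$. For $r'\le r$, scale commodity $c$ by $r'_c/r_c$ to obtain loads $x'\le x$. Since $F_e$ is convex and $F_e(0)=0$, we have $F_e(x'_e)\le x'_eF_e(x_e)/x_e$ whenever $x_e>0$. Summing over $e$ proves (P3).

Now take a sequence of $Q$-networks whose latencies converge to $(\lambda_q)$ uniformly on compact sets. We have

$$\Phi(H^n_q,r)=\int_0^1 r\cdot L(H^n_q,\tau r)\,d\tau .$$

The integrand is non-negative and, by convexity, non-decreasing in $\tau$. It is therefore at most its value at $\tau=1$, which is bounded in $n$. By bounded convergence the potentials have a pointwise limit $\Phi_q$, and locally uniform convergence of the gradients gives $\nabla\Phi_q=\lambda_q$.

Properties (P1) and (P2) pass to the limit. So does (P3), because for fixed $r$ the vectors $b$ are bounded and have a convergent subsequence. ■

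Property (P3) says that the potential can be shared among the users so that no group pays less than the potential it would create alone. For $k=1$, given (P1), it says only that $\Phi_q(r)=\int_0^r\lambda_q$.

# 3 Networks and Congestion Games

## 3.1 The Counter Graphs

The difficulty in turning a game into a network is that strategies must share edges. Wherever two of them meet, a user can switch from one to the other and assemble a route that the game does not allow.

We handle this by bookkeeping. A user must complete a large number $T$ of rounds. Crossing a copy of resource $e$ earns a token of type $e$, and completing a round costs the tokens listed by some strategy. A vertex records only the rounds completed and the tokens in hand.

Each user starts with a random stock of tokens. The stock is large enough to conceal which strategy is being played, so different strategies spread over almost the same edges. It is small compared with $T$, so it gives almost no advantage.

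**Theorem 3.1** *For every class $\mathcal L$ and every $Q$-game with latency functions in $\mathcal L$, the family $(L(\Gamma_q,\cdot))_{q\in Q}$ is $\mathcal L$-realizable. The networks can be taken acyclic, with the subgraphs $H_q$ differing only in edges of latency zero.*

*Proof:* We may assume that all strategies are integer vectors. To see this, replace each strategy $a$ by a rational vector between $a$ and $(1+\delta)a$. The new potential at $r$ lies between the old potentials at $r$ and at $(1+\delta)r$. By Proposition 2.2, it therefore suffices to treat rational strategies. If $D$ is a common denominator, then replacing $a$ by $Da$ and $\ell_e(x)$ by $\ell_e(x/D)/D$ changes the latency of no strategy.

Let the resources be $1,\dots,m$, and let the integer $U\ge1$ bound all entries of all strategies. For a positive integer $n$, put

$$T=n^2,\qquad Z=n-1+U,\qquad W=T^{k-1}n^m .$$

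The *$n$th counter graph* has terminals $s_c,t_c$ for each commodity, and a vertex $(\tau,z)$ for each $\tau\in\{0,\dots,T\}^k$ and $z\in\{0,\dots,Z\}^m$. Write $\mathbf 1_e$ and $\mathbf 1_c$ for unit vectors. There are three types of edges.

(A) For $\tau\in\{0,\dots,T-1\}^k$ and $z_e<Z$, there is an edge from $(\tau,z)$ to $(\tau,z+\mathbf 1_e)$. It is called a *copy of $e$* and has latency function $\ell_e(Wx)/T$.

(B) For $\tau\in\{0,\dots,T-1\}^k$, each strategy $a$ of commodity $c$, and each $z\ge a$, there is an edge from $(\tau,z)$ to $(\tau+\mathbf 1_c,z-a)$. It has label $a$ and latency zero.

(C) There are edges of latency zero from $s_c$ to every vertex with $\tau_c=0$, and from every vertex with $\tau_c=T$ to $t_c$.

The subgraph $H_q^n$ contains all edges of types A and C, and those type B edges whose labels are strategies of $\Gamma_q$. These subgraphs are nested as required. The graph is acyclic, because $(\sum_c\tau_c,\sum_ez_e)$ increases lexicographically along edges of types A and B.

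Each resource has $N=T^kZ(Z+1)^{m-1}$ copies. Put $\rho=N/(TW)$, so that $\rho\to1$ as $n\to\infty$. A copy of $e$ carrying flow $y$ contributes $F_e(Wy)/(TW)$ to the potential.

By Proposition 2.2, it suffices to prove the following two statements for fixed $q$ and $r$, as $n\to\infty$.

(i) $\Phi(H^n_q,r)\le\rho\,\Phi(\Gamma_q,r)$.

(ii) $\Phi(H^n_q,r)\ge\Phi(\Gamma_q,r)-o(1)$.

For (i), take a Nash flow $f$ of $\Gamma_q$, with loads $x$. For each strategy $a$ of commodity $c$, divide $f_a$ equally among $W$ paths. There is one path for each starting vertex $(\tau,z)$ with $\tau_c=0$, all other coordinates of $\tau$ in $\{0,\dots,T-1\}$, and $z\in\{0,\dots,n-1\}^m$.

The path enters its starting vertex from $s_c$ and repeats the following round $T$ times. It raises the counter from $z$ to $z+a$ along type A edges, treating the coordinates in the order $1,\dots,m$. It then takes the type B edge labeled $a$, which returns the counter to $z$ and increments $\tau_c$. After the last round it exits to $t_c$.

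A given copy of $e$, with tail $(\tau',z')$, lies on at most $a_e$ of these $W$ paths. Indeed, $\tau'$ determines the starting value of $\tau$, and the starting counter $z$ must satisfy

$$z'=z+(a_1,\dots,a_{e-1},i,0,\dots,0)\quad\text{for some } i\in\{0,\dots,a_e-1\}.$$

So every copy of $e$ carries at most $\sum_af_aa_e/W=x_e/W$. The potential of this flow is at most $\sum_eNF_e(x_e)/(TW)$, which proves (i).

For (ii), consider any $s_c$-$t_c$ path $P$ in $H_q^n$. It uses exactly $T$ type B edges of commodity $c$. Let $\bar a(P)$ be the average of their labels, which is a convex combination of members of $A_{q,c}$.

The counter $z_e$ starts at no more than $Z$, ends non-negative, and increases only on copies of $e$. Hence $P$ contains at least $T\bar a_e(P)-Z$ copies of $e$. Using type B edges of other commodities can only increase the number needed.

Let $g$ be any flow in $H^n_q$ at rate $r$. Then $y=\sum_Pg_P\,\bar a(P)$ is the load vector of a flow of $\Gamma_q$ at rate $r$. The copies of $e$ carry at least $Ty_e-Z|r|$ in total. Since $F_e$ is convex and non-decreasing, Jensen's inequality shows that the potential of $g$ is at least

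$$\rho\sum_eF_e\!\left(\frac{(y_e-Z|r|/T)^+}{\rho}\right).$$

Here $0\le y_e\le U|r|$, while $Z/T\to0$ and $\rho\to1$. By uniform continuity, this expression equals $\sum_eF_e(y_e)$ up to an error that tends to zero uniformly in $g$. Since $\sum_eF_e(y_e)\ge\Phi(\Gamma_q,r)$, statement (ii) follows. ■

We will use the theorem in the following form.

**Corollary 3.2** *Let $(\Phi_q)_{q\in Q}$ be differentiable convex functions on $\Omega$. Suppose that for every finite non-empty $X\subset\Omega$ and every $\delta>0$, some $Q$-game with latency functions in $\mathcal L$ satisfies $|\Phi(\Gamma_q,r)-\Phi_q(r)|\le\delta$ on $Q\times X$. Then $(\nabla\Phi_q)$ is $\mathcal L$-realizable by acyclic networks.*

*Proof:* Let $X$ consist of the first $n$ points of a dense sequence, and let $\delta=1/n$. By Proposition 2.2, the latencies of the resulting games converge to $(\nabla\Phi_q)$ uniformly on compact sets. Apply Theorem 3.1 to these games. ■

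## 3.2 A General Reduction

Fix finitely many *scenarios* $(q_j,r^j)$, in which every element of $Q$ occurs. Call a list of vectors $\lambda^j\in\mathbb R^k_+$ *$\mathcal L$-consistent* if there are a finite set $E$, functions $\ell_e\in\mathcal L$, and vectors $a^{j,c}\in\mathbb R_+^E$ such that, with $x^j=\sum_cr^j_c\,a^{j,c}$,

$$\sum_{e\in E}a_e^{i,c}\,\ell_e(x_e^j)\ \ge\ \lambda^j_c\quad\text{for all } c \text{ and all } i,j \text{ with } q_i\preceq q_j, \tag{2}$$

with equality when $i=j$.

These are the variational inequalities commonly used to prove upper bounds, as in [8]. Linear programs built from such inequalities are a familiar source of tight bounds for congestion games [4]. The next result says that networks satisfy no further constraints.

**Corollary 3.3** *The lists $(L(H_{q_j},r^j))_j$ arising from $Q$-networks with latency functions in $\mathcal L$ form a dense subset of the $\mathcal L$-consistent lists.*

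*Proof:* Given a $Q$-network, let $a^{j,c}$ be the edge flow of commodity $c$ in a Nash flow for scenario $j$, divided by $r_c^j$. If $q_i\preceq q_j$, then $a^{i,c}$ is a convex combination of $s_c$-$t_c$ paths of $H_{q_j}$. This gives (2).

Conversely, given a solution of (2), define a $Q$-game by $A_{q,c}=\{a^{i,c}:q_i\preceq q\}$. By (2), sending each commodity $c$ on $a^{j,c}$ is a Nash flow in scenario $j$, with latencies $\lambda^j$. Apply Theorem 3.1. ■

Since each $\ell_e$ can be multiplied by an arbitrary non-negative weight, (2) is a linear system. It has finitely many constraints, and one variable for each possible edge type $(\ell_e,(a_e^{j,c})_{j,c})$.

# 4 Linear Latency Functions

In this section $k=1$. For a fixed $p\ge1$, let $\mathcal L_p=\{ax^p+b:a,b\ge0\}$. The linear case is $p=1$, and the proof is the same for every $p$.

**Theorem 4.1** *A single-commodity family $(\lambda_q)$ is $\mathcal L_p$-realizable if and only if each $\lambda_q$ is continuous and non-decreasing, and the functions $\Phi_q(r)=\int_0^r\lambda_q$ satisfy* (P2) *and*

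(P4) *$\Phi_q(r)/r$ is a concave function of $r^p$.*

*In that case acyclic networks suffice.*

*Proof:* In a network with latency functions $a_ex^p+b_e$,

$$\frac{\Phi(H,r)}r=\min_g\ \sum_e\left(\frac{a_e\,g_e^{p+1}}{p+1}\,r^p+b_eg_e\right),$$

where $g$ ranges over the flows of rate 1. This is a minimum of affine functions of $r^p$, so it is concave in $r^p$. Necessity now follows from Proposition 2.4.

For sufficiency we apply Corollary 3.2. Index the pairs in $Q\times X$ as $(q_i,r_i)$. As a function of $r^p$, the ratio $\Phi_{q_i}(r)/r$ is concave, non-negative, and non-decreasing. Its tangent at $r_i$ therefore has the form $\alpha_ir^p+\beta_i$ with $\alpha_i,\beta_i\ge0$.

For a small $\eta>0$, define $u_i>0$ by $u_i^{p+1}/(p+1)=\alpha_i+\eta$. By (P2) and (P4),

$$\Phi_q(r)\ \le\ \frac{(u_ir)^{p+1}}{p+1}+\beta_ir\qquad\text{for all } r>0 \text{ and } q\succeq q_i. \tag{3}$$

The game has two resources, with latency functions $x^p$ and $1$. The strategies of $\Gamma_q$ are the vectors $(u_i,\beta_i)$ with $q_i\preceq q$. Sending all traffic on strategy $i$ shows that

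$$\Phi(\Gamma_{q_i},r_i)\le\Phi_{q_i}(r_i)+\eta\, r_i^{p+1}.$$

For the opposite bound, take any flow $(f_i)$ of $\Gamma_q$ at rate $r$. Let $x=\sum_if_iu_i$ be the load on the first resource. The weights $\theta_i=f_iu_i/x$ sum to 1 and satisfy $\sum_i\theta_i\,x/u_i=r$. By the convexity of $\Phi_q$ and (3),

$$\Phi_q(r)\ \le\ \sum_i\theta_i\,\Phi_q(x/u_i)\ \le\ \frac{x^{p+1}}{p+1}+\sum_if_i\beta_i .$$

The right-hand side is the potential of the flow. Thus $\Phi(\Gamma_q,r)\ge\Phi_q(r)$, and a sufficiently small $\eta$ meets the hypothesis of Corollary 3.2. ■

**Example 4.2** The curve $\lambda(r)=\max\{1,r\}$ is piecewise linear and non-decreasing, and $\lambda(r)/r$ is non-increasing. It therefore passes the tests of [15] and [10] for linear latency functions. However, $\Phi(r)/r=(r+1/r)/2$ is strictly convex for $r>1$. So $\lambda$ is not $\mathcal L_1$-realizable.

# 5 General Latency Functions

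We now prove the converse of Proposition 2.4 for any number of commodities.

**Theorem 5.1** *A family of functions $\lambda_q:\Omega\to\mathbb R^k_+$ is realizable if and only if $\lambda_q=\nabla\Phi_q$ for differentiable functions $\Phi_q:\Omega\to\mathbb R_+$ satisfying* (P1), (P2), *and* (P3). *In that case acyclic networks suffice.*

The game we construct has a pool of resources, each with capacity 1. In every sampled scenario the commodities divide the pool among themselves and fill it exactly. To certify that this is nearly optimal, we need prices under which no strategy from another available scenario is too cheap. Property (P3) supplies such prices against one other scenario at a time. A product distribution then combines them.

*Proof:* Necessity is Proposition 2.4. For sufficiency we again apply Corollary 3.2. Index the pairs in $Q\times X$ as $(q_j,r^j)$, $j\in J$. Put

$$\phi_j=\Phi_{q_j}(r^j),\qquad\lambda^j=\lambda_{q_j}(r^j),\qquad\psi_j=\lambda^j\cdot r^j-\phi_j,$$

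and let $b^j$ be a vector given by (P3) at $(q_j,r^j)$.

Suppose that $q_i\preceq q_j$. For $r'\in\Omega$ with $r'\le r^i$, properties (P1), (P2), and (P3) give, in that order,

$$\lambda^j\cdot r'-\psi_j\ \le\ \Phi_{q_j}(r')\ \le\ \Phi_{q_i}(r')\ \le\ b^i\cdot r'.$$

Taking the supremum of $(\lambda^j-b^i)\cdot r'$ over these $r'$ yields

$$\sum_cr^i_c\,(\lambda^j_c-b^i_c)^+\ \le\ \psi_j .$$

The case $i=j$ shows that $\psi_j\ge0$. It also follows that there is a probability vector $\pi^{ij}$ on the commodities with

$$\psi_j\,\pi^{ij}_c\ \ge\ r^i_c\,(\lambda^j_c-b^i_c)\qquad\text{for all } c. \tag{4}$$

When $q_i\not\preceq q_j$, let $\pi^{ij}$ be an arbitrary probability vector.

We next define the game. It has two types of resources.

(A) Resource $0$ has constant latency 1.

(B) For every map $\omega:J\to\{1,\dots,k\}$ there is a resource $\omega$ with latency function $K(x-1)^+$. The constant $K$ is chosen below.

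For each $i\in J$, commodity $c$ has a strategy $a^{i,c}$. It consumes $b^i_c$ units of resource $0$, and $1/r^i_c$ units of every resource $\omega$ with $\omega(i)=c$. It belongs to $\Gamma_q$ when $q_i\preceq q$.

We claim that for every $j$,

$$\phi_j-\frac{\psi_j^2}{2K}\ \le\ \Phi(\Gamma_{q_j},r^j)\ \le\ \phi_j. \tag{5}$$

For the upper bound, send each commodity $c$ on $a^{j,c}$. Resource $\omega$ is used only by commodity $\omega(j)$ and has load exactly 1, so it contributes nothing to the potential. Resource $0$ contributes $b^j\cdot r^j=\phi_j$.

For the lower bound, give resource $0$ the price 1, and give resource $\omega$ the price

$$w_\omega=\psi_j\prod_{i\in J}\pi^{ij}_{\omega(i)} .$$

These prices satisfy

$$\sum_\omega w_\omega=\psi_j\qquad\text{and}\qquad\sum_{\omega:\,\omega(i)=c}w_\omega=\psi_j\,\pi^{ij}_c .$$

By (4), every strategy $a^{i,c}$ of $\Gamma_{q_j}$ has total price

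$$b^i_c+\psi_j\,\pi_c^{ij}/r_c^i\ \ge\ \lambda^j_c .$$

Hence the loads of every flow of $\Gamma_{q_j}$ at rate $r^j$ satisfy $x_0+\sum_\omega w_\omega x_\omega\ge\lambda^j\cdot r^j$.

For all $x,w\ge0$ we have $\frac K2((x-1)^+)^2\ge w(x-1)-\frac{w^2}{2K}$. The potential of the flow is therefore at least

$$x_0+\sum_\omega\left(w_\omega(x_\omega-1)-\frac{w_\omega^2}{2K}\right)\ \ge\ \lambda^j\cdot r^j-\psi_j-\frac{\psi_j^2}{2K}\ =\ \phi_j-\frac{\psi_j^2}{2K}.$$

This proves (5). For sufficiently large $K$, the hypothesis of Corollary 3.2 holds. ■

**Corollary 5.2** *A single-commodity family $(\lambda_q)$ is realizable if and only if each $\lambda_q$ is continuous and non-decreasing, and $\int_0^r\lambda_{q'}\le\int_0^r\lambda_q$ for all $r>0$ whenever $q\preceq q'$.*

**Remark 5.3** For $k\ge2$, property (P3) is a real restriction. With two commodities it implies

$$\Phi(r_1,r_2)\ \ge\ \Phi(r_1,0^+)+\Phi(0^+,r_2).$$

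The convex function $\sqrt{r_1^2+r_2^2}$ violates this inequality, so its gradient is not realizable. For a network, the inequality says that traffic of the second commodity cannot reduce the latency of the first on average over the rates in $(0,r_1]$. Thus (P3) limits Fisk's paradox [11] in the same way that (P2) limits Braess's.

# 6 Network Design

In this section $k=1$ and general latency functions are allowed. We set $L(H,r)=\infty$ if $H$ has no path from source to sink.

## 6.1 Proof of Hardness

Following [23], we reduce from 2 Directed Disjoint Paths (2DDP), which is NP-complete [12]. An instance is a directed graph $D$ with distinct vertices $s_1,s_2,t_1,t_2$. It asks whether there are vertex-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths. We assume that $D$ contains the edges $(s_1,t_2)$ and $(s_2,t_1)$. This is harmless, because no solution can use them.

A subgraph *separates* $D$ if it contains an $s_1$-$t_1$ path and an $s_2$-$t_2$ path of $D$, but lacks an $s_1$-$t_2$ path or lacks an $s_2$-$t_1$ path. This can be tested in linear time. The first two paths must then be disjoint, so only "yes" instances can be separated.

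We nest the gadget of [23, Theorem 3.3] inside itself. Recursive constructions from 2DDP were used for a different objective in [13], and disjoint-paths reductions for related design problems appear in [2]. Fix $\eta>0$ and define the ramp $\sigma(x)=\min\{1,x^+/\eta\}$.

**Lemma 6.1** *Let $Y$ be a list of $2^m$ non-negative numbers with mean $\bar y$. There is a network $N(Y)$, consisting of $4^m$ edges with piecewise linear latency functions and $(4^m-1)/3$ copies of $D$ with latency zero, that has the following properties.*

(a) *$L(N(Y),r)=\sigma(r-\bar y)$ for all $r>0$.*

(b) *If a subgraph $H$ separates no copy of $D$, then $L(H,r)\ge\sigma(r-\bar y)$ for all $r>0$.*

(c) *If $D$ is a "yes" instance, then some subgraph $H$ has $L(H,r)=2^{-m}\sum_{y\in Y}\sigma(r-y)$ for all $r>0$.*

*Proof:* For $m=0$, use a single edge with latency function $\sigma(x-\bar y)$.

For $m>0$, split $Y$ into halves $Y'$ and $Y''$, with means $y'$ and $y''$. Obtain $A$ and $B$ from $N(Y')$ and $N(Y'')$ by replacing every latency function $\ell(x)$ with $\ell(2x)/2$. This rescales the equilibrium latency of every subgraph in the same way.

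Take a copy of $D$, a new source $s$, and a new sink $t$. Attach four *blocks*:

- a copy $A_1$ of $A$ from $s$ to $s_1$;
- a copy $B_1$ of $B$ from $s$ to $s_2$;
- a copy $B_2$ of $B$ from $t_1$ to $t$;
- a copy $A_2$ of $A$ from $t_2$ to $t$.

No edge of a block enters its source or leaves its sink. So every $s$-$t$ path crosses one of $A_1,B_1$, then $D$, and then one of $A_2,B_2$. A Nash flow restricts to a Nash flow in each block that it uses.

For (c), keep two disjoint paths in $D$, and in each block keep the subgraph given by induction. Send $r/2$ through $A_1,B_2$ and $r/2$ through $B_1,A_2$. Both routes have the stated latency, so this is a Nash flow.

Next suppose that $r\le\bar y$. Then (b) is trivial. For (a), send at most $y'/2$ through $A_1,A_2$ and at most $y''/2$ through $B_1,B_2$, using the edges $(s_1,t_2)$ and $(s_2,t_1)$. All of this flow has latency zero.

It remains to treat $h=r-\bar y>0$. Put $u=(y'+h)/2$ and $v=(y''+h)/2$, so that $u+v=r$. For (a), send $u$ through $A_1,A_2$ and $v$ through $B_1,B_2$. Every block then has equilibrium latency $\sigma(h)/2$, so this is a Nash flow with latency $\sigma(h)$.

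For (b), take a Nash flow in $H$. Let $d$ denote shortest-path distance from $s$ under its edge latencies. Along an edge with positive flow, $d$ increases by exactly the latency of the edge [23, Proposition 2.10].

Call a copy of $A$ *loaded* if it carries at least $u$, and a copy of $B$ loaded if it carries at least $v$. By induction, $d$ increases by at least $\sigma(h)/2$ across a loaded block. At least one of $A_1,B_1$ is loaded, and so is at least one of $A_2,B_2$. By symmetry, assume that $A_1$ is loaded. If some of its flow continues into a loaded block, then $d(t)\ge\sigma(h)$, as required.

Suppose instead that none does. Then $A_2$ is loaded. Otherwise $B_2$ would be loaded, so all the flow of $A_1$ would enter $A_2$ and load it after all.

It follows that all flow through $A_1$ continues to $B_2$, and all flow through $A_2$ comes from $B_1$. So $H$ contains flow-carrying $s_1$-$t_1$ and $s_2$-$t_2$ paths in $D$. Since $H$ does not separate $D$, it also contains an $s_2$-$t_1$ path there. All three paths have latency zero, so

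$$d(t_2)=d(s_2)\ \ge\ d(t_1)=d(s_1)\ \ge\ \sigma(h)/2 .$$

As $A_2$ is loaded, $d(t)\ge\sigma(h)$. ■

**Theorem 6.2** *Let $\lambda,\lambda^*:(0,\infty)\to\mathbb R_+$ be continuous, non-decreasing, and satisfy* (1). *Fix $\epsilon>0$ and $0<r_0<R$. There is a polynomial-time reduction that maps each instance $D$ of 2DDP to a network $G$ with piecewise linear latency functions, such that $|L(G,r)-\lambda(r)|\le\epsilon$ on $[r_0,R]$ and the following hold.*

(i) *If $D$ is a "yes" instance, then some subgraph $H$ satisfies $|L(H,r)-\lambda^*(r)|\le\epsilon$ on $[r_0,R]$.*

(ii) *Every subgraph $H$ with $L(H,r)<L(G,r)$ for some $r>0$ separates a copy of $D$. In particular, if $D$ is a "no" instance, then $G$ is free of Braess's Paradox at every rate.*

*Proof:* Choose a rational $\delta\in(0,\epsilon/4]$ and a positive integer $n$ with $n\delta\ge\max\{\lambda(R),\lambda^*(R)\}$. Choose a rational ramp width $\eta<r_0/2$ so small that $\lambda$ and $\lambda^*$ vary by at most $\epsilon/4$ on each subinterval of $[r_0/2,R]$ of length $\eta$.

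Let $\xi(v)$ be the length of the interval $\{r\in(0,R]:\lambda(r)\le v\}$. Define $\xi^*$ from $\lambda^*$ in the same way. For $w\ge0$,

$$\int_0^w\xi=\int_0^R(w-\lambda(r))^+\,dr=\max_{0\le r\le R}\left(wr-\int_0^r\lambda\right).$$

So (1) implies $\int_0^w\xi\ge\int_0^w\xi^*$.

For $i=1,\dots,n$, let $x_i$ and $y_i$ be the averages of $\xi$ and $\xi^*$ over $[(i-1)\delta,i\delta]$. Both sequences are non-decreasing, and every initial sum of $x$ is at least the corresponding sum of $y$. Increase $y_n$ until the two totals agree. Under these conditions, the majorization theorem of Hardy, Littlewood, and Pólya [16] gives a doubly stochastic matrix $S$ with $x=Sy$.

For $r\in(0,R]$, we have $x_i<r$ if $i\delta<\lambda(r)$, and $x_i\ge r$ if $(i-1)\delta\ge\lambda(r)$. Hence $\delta\cdot\#\{i:x_i<r\}$ is within $\delta$ of $\lambda(r)$. The same holds for $y$ and $\lambda^*$, with an extra error of at most $\delta$ from the change to $y_n$.

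The sum $\sum_i\sigma(r-x_i)$ lies between $\#\{i:x_i<r-\eta\}$ and $\#\{i:x_i<r\}$, and likewise for $y$. Therefore, on $[r_0,R]$,

$$\Big|\delta\sum_i\sigma(r-x_i)-\lambda(r)\Big|\le\frac{3\epsilon}4,\qquad\Big|\delta\sum_j\sigma(r-y_j)-\lambda^*(r)\Big|\le\frac{3\epsilon}4. \tag{6}$$

Suppose first that $y$ is rational and all entries of $S$ are multiples of $2^{-m}$. Let $Y_i$ be the list in which $y_j$ occurs $2^mS_{ij}$ times. Its mean is $x_i$. Form $G$ by joining $N(Y_1),\dots,N(Y_n)$ in series and multiplying all latency functions by $\delta$.

Equilibrium latencies add in series. By Lemma 6.1(a), $L(G,r)=\delta\sum_i\sigma(r-x_i)$. For a "yes" instance, Lemma 6.1(c) gives a subgraph with latency

$$\delta\sum_i\sum_jS_{ij}\,\sigma(r-y_j)=\delta\sum_j\sigma(r-y_j).$$

Both approximation claims now follow from (6). Statement (ii) follows from parts (a) and (b) of the lemma.

In general, approximate $y$ by a non-negative rational vector and each row of $S$ by a dyadic probability vector. Since $\sigma$ is Lipschitz, a close enough approximation changes both curves by at most $\epsilon/4$. Statement (ii) is unaffected. None of these choices depends on $D$, so the size of $G$ is linear in that of $D$. ■

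## 6.2 Uncertain Traffic Rates

Fix a probability distribution $\mu$ on $(0,\infty)$ with bounded support, and let $R$ be the largest point of its support. The problem *$\mu$-Network Design* asks, given a single-commodity network $G$, for a subgraph $H$ that minimizes $\mathbf E_{r\sim\mu}\,L(H,r)$.

Let $M(x)=\mu((x,\infty))$, and let $\check M$ be the largest convex function below $M$ on $[0,\infty)$. Define

$$\kappa(\mu)=\sup_{0\le x<R}\frac{M(x)}{\check M(x)}\ \in\ [1,\infty].$$

**Theorem 6.3** *If $\kappa(\mu)$ is finite, then the trivial algorithm is a $\kappa(\mu)$-approximation algorithm for $\mu$-Network Design. For every $\gamma$ with $1\le\gamma<\kappa(\mu)$, the trivial algorithm is not a $\gamma$-approximation algorithm, and neither is any other polynomial-time algorithm unless $P=NP$.*

*Proof:* Write $\kappa=\kappa(\mu)$, and suppose first that it is finite. The function $\check M$ is convex, non-negative, and zero on $[R,\infty)$. So there is a measure $\nu$ on $(0,R]$ with a non-increasing density such that $\nu((x,\infty))=\check M(x)$ for $x>0$. Then

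$$\nu((x,\infty))\ \le\ \mu((x,\infty))\ \le\ \kappa\,\nu((x,\infty))$$

for all $x>0$, and by taking limits also for $x=0$.

The strict superlevel sets of a continuous non-decreasing function $\lambda\ge0$ are empty or are intervals of this form. Hence

$$\int\lambda\,d\nu\ \le\ \int\lambda\,d\mu\ \le\ \kappa\int\lambda\,d\nu .$$

Because its density is non-increasing, $\nu$ is a non-negative mixture of Lebesgue measures on intervals $(0,r]$. So (P2) gives $\int L(G,\cdot)\,d\nu\le\int L(H,\cdot)\,d\nu$ for every subgraph $H$. Combining these bounds,

$$\int L(G,\cdot)\,d\mu\ \le\ \kappa\int L(G,\cdot)\,d\nu\ \le\ \kappa\int L(H,\cdot)\,d\nu\ \le\ \kappa\int L(H,\cdot)\,d\mu .$$

For the lower bound, let $1\le\gamma<\kappa$. The value $\check M(x)$ is the infimum of $\theta M(a)+(1-\theta)M(b)$ over all representations $x=\theta a+(1-\theta)b$ with $a,b\ge0$ and $\theta\in[0,1]$. So some $x$ and some such representation satisfy

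$$M(x)>\gamma\,\big(\theta M(a)+(1-\theta)M(b)\big).$$

For a ramp $\sigma$, define

$$\lambda(r)=\sigma(r-x),\qquad\lambda^*(r)=\theta\,\sigma(r-a)+(1-\theta)\,\sigma(r-b).$$

The integral $\int_0^r\sigma(z-y)\,dz$ is a convex function of $y\ge0$, so this pair satisfies (1). As the ramp narrows, $\mathbf E\,\sigma(r-y)$ tends to $M(y)$. We can therefore fix a ramp for which $\mathbf E\,\lambda>\gamma\,\mathbf E\,\lambda^*$.

Apply Theorem 6.2 to this pair, and put $\epsilon'=\epsilon+\mu((0,r_0))$. Both curves are at most 1, and equilibrium latencies are non-decreasing in $r$. For a "yes" instance, the subgraph $H$ of part (i) therefore satisfies

$$\mathbf E\,L(G,r)\ge\mathbf E\,\lambda-\epsilon',\qquad \mathbf E\,L(H,r)\le\mathbf E\,\lambda^*+\epsilon' .$$

For sufficiently small $\epsilon$ and $r_0$, this gives $\mathbf E\,L(G,r)>\gamma\,\mathbf E\,L(H,r)$. So the trivial algorithm does not achieve ratio $\gamma$.

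On such an input, any $\gamma$-approximation algorithm must return a subgraph that beats $G$ at some rate. By part (ii), that subgraph separates a copy of $D$. For a "no" instance no subgraph does so. Testing the output for separation therefore decides 2DDP. ■

**Example 6.4** The value $\kappa(\mu)$ equals 1 exactly when $M$ is convex. So building the whole network is always optimal if and only if $\mu$ has a non-increasing density on $(0,\infty)$.

If $\mu$ is uniform on $[(1-\theta)R,R]$ with $0<\theta\le1$, then $\check M(x)=1-x/R$ on $[0,R]$, and $\kappa(\mu)=1/\theta$. If $\mu$ is a point mass, then $\kappa(\mu)=\infty$, in agreement with the unbounded ratios of [23].

# 7 Future Work

## 7.1 Other Kinds of Networks

The counter graphs depend on edge directions, and we make no attempt to embed them in the plane.

**Open Question 1** Do undirected networks, or planar networks, obey constraints beyond (P1)–(P3)?

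## 7.2 Size and Exactness

The counter graph of a game has size exponential in the number of resources, and it matches the game only approximately.

**Open Question 2** How large must a network be to approximate a given game? Which families in Theorem 5.1 can be realized with no error?

## 7.3 Linear Latency Functions

Theorem 4.1 describes the possible forms of the paradox for linear latency functions. The reduction in Section 6, however, uses steep ramps.

**Open Question 3** Is the trivial algorithm optimal for $\mu$-Network Design, for every $\mu$, when all latency functions are linear?
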